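# The Price of a Missing Operator in Equivariant Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Power counting truncates the drift of a diffusion sampler for $N$ points in $\mathbb R^m$ to finitely many $S_N\times O(m)$-equivariant operators, and estimates the error by the first one left out. We determine how far time-dependent couplings can improve this estimate, at fixed $m\ge2$, constant noise and large $N$. The target is a Gaussian deformed by one repulsive operator with coupling $\theta$. If the truncation stops below its degree, every sampler with a stable deterministic mean-field limit keeps a total-variation error of order at least $\min(\theta,1)$, however its couplings depend on time and on $N$. The least action, or path relative entropy, needed for a fixed error below this floor is $\Theta(N)$, compared with $\Theta(1)$ when the operator is retained. The cubic drift attains the order $N$ for targets of every degree. Our constructions use a regulator against blow-up, which the lower bounds also allow.

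## 1 Introduction

Generative models of particle clouds have to reproduce event-by-event fluctuations as well as average densities. In collider physics these fluctuations are summarized by multipole powers such as the Fox–Wolfram moments [1].

Winterhalder [2, Sec. 5] proposed to build such models as effective field theories. The drift is expanded in equivariant polynomial operators, and only their time-dependent couplings are learned. For permutations and rotations, the cubic truncation has thirteen couplings. An operator of degree $2k+1$ is assigned the order $\epsilon^k$, under the assumption that the dimensionless coefficients are of order one. Training need not respect that assumption, and time-ordered products of retained operators generate higher ones. We ask whether this mechanism can beat the power counting, and at what cost.

Control theory suggests that it can. Few vector fields suffice to steer ensembles of points [3, 4], generically also under a symmetry [5], and Ref. [6] gives criteria for universality in total variation. These results do not determine a cost as a function of the number of points. In the other direction, barriers for polynomial scores [7] concern the regression error along a prescribed noising path, whereas a sampler may follow any path.

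Closest to our lower bound are central limit theorems for mean-field diffusions [8–10], including the study of fluctuation suppression by a given pair potential [11]. They treat interactions of fixed regularity. Our couplings may diverge with $N$, and the fluctuations need not be Gaussian or even tight. Finite-rank feedback has also been used to stabilize mean-field densities [12] and particle systems down to the sampling error [13]. Here the sampling error itself is to be controlled. We know of no earlier sharp bound on the cost of doing so.

We prove three results, all at fixed $m\ge 2$ and constant noise, as $N\to\infty$.

1. A drift of degree $2r+1$ cannot narrow any multipole of order $\ell\ge r+2$ below its shot noise, as long as its action relative to a stable mean field is $o(N)$. For such samplers the error estimate $\epsilon^{r+1}$ is optimal.
2. With action $O(N)$, the regulated cubic drift imitates a repulsive multipole operator of any degree, to any fixed accuracy in total variation.
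3. At sufficiently small fixed error, the least action is therefore $\Theta(N)$ for every nonlinear truncation that omits the operator. It is $\Theta(1)$ for every truncation that contains it.

Section 2 defines the model and states the theorems. Section 3 proves the lower bound, Section 4 gives the construction, and Section 5 lists open questions.

## 2 Truncated drifts and their action

### 2.1 Samplers and mean fields

Fix $m\ge2$ and write $z=(z_1,\dots,z_N)$ with $z_i\in\mathbb R^m$. Let $\gamma$ be the standard Gaussian on $\mathbb R^m$ and $\gamma_N=\gamma^{\otimes N}$. Pooled averages are denoted by $\langle f\rangle=N^{-1}\sum_i f(z_i)$. In the sampling clock $s\in[0,1]$ the process is

$$
dz=F(z,s)\,ds+\sqrt2\,dW,\qquad z(0)\sim\gamma_N. \tag{2.1}
$$

Thus $F$ is minus the reverse drift of Ref. [2], with $g^2=2$. We write $p_s$ for the law of $z(s)$. The free drift $F=-z$ preserves $\gamma_N$.

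Polynomial drifts can blow up. A *regulator* is a factor $\chi(\langle|x|^{2j}\rangle)$, where $\chi:\mathbb R\to[0,1]$ is smooth, compactly supported and equal to one near $\gamma(|x|^{2j})$.

A *sampler of degree $2r+1$* has a drift that is a finite sum of $S_N\times O(m)$-equivariant polynomial fields of degree at most $2r+1$. Each field is multiplied by a piecewise continuous function of $s$ and, optionally, by a regulator. All of these may depend on $N$. We only require that $\sup_s|z(s)|$ has finite moments of all orders for each $N$. For $r=1$, the fields are spanned by the thirteen operators of Ref. [2].

A *stable mean field* is an $N$-independent one-body drift

$$
b(x,s)=\sum_{j=0}^r b_j(s)\,|x|^{2j}x,
$$

with piecewise continuous coefficients and a Jacobian bounded above as a quadratic form. We write $L_s=\nabla^2+b\cdot\nabla$ for its generator and $\pi_s$ for its law started from $\gamma$. This law is isotropic, has a positive density and has all moments. The *action* of a sampler relative to $b$ is

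$$
A(F\,|\,b)=\frac14\,\mathbb E\int_0^1|u|^2\,ds,\qquad u_i=F_i(z,s)-b(z_i,s). \tag{2.2}
$$

By Girsanov's theorem this is the relative entropy of the two path measures, the mean difference of their Onsager–Machlup actions. For the free drift $b=-x$ we write $A(F)$.

The condition $A(F|b)=o(N)$ says that the force on a point approaches a deterministic one-body force in mean square. It is a weak form of propagation of chaos. For comparison, fixed bounded or Lipschitz pair interactions give a relative entropy of $O(1)$ with respect to their mean-field limit [14].

### 2.2 A target with one extra operator

Fix $k\ge2$ and set $\ell=k+1$. Let $\mathcal Y_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$, with an $L^2(\gamma)$-orthonormal basis $Y_1,\dots,Y_{n_\ell}$. For $\theta>0$ define

$$
d\mu_N\propto\exp\Big(-\frac\theta2\sum_aM_a^2\Big)\,d\gamma_N,\qquad M_a=\sqrt N\langle Y_a\rangle. \tag{2.3}
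$$

The score of this invariant law is

$$
-z_i-\frac\theta N\sum_{j}\sum_a Y_a(z_j)\,\nabla Y_a(z_i).
$$

It consists of the free term and one operator of degree $2k+1$, with intensive pooling and an $N$-independent coupling. Power counting assigns $\theta\sim\epsilon^k$.

By the central limit theorem, $d\mu_N/d\gamma_N$ is bounded uniformly in $N$, and under $\mu_N$ each $M_a$ tends to a centered normal variable of variance $1/(1+\theta)$. With $Z$ standard normal, put

$$
\Delta(\theta)=\max_{\omega>0}\Big[\mathbb P\big(|Z|\le\omega\sqrt{1+\theta}\big)-\mathbb P\big(|Z|\le\omega\big)\Big].
$$

Then $\Delta(\theta)\ge c\min(\theta,1)$ for an absolute constant $c>0$, and $\Delta(\theta)\to1$ as $\theta\to\infty$.

### 2.3 The price of the operator

**Theorem 1.** *Let $1\le r<k$. If a sequence of samplers of degree $2r+1$ satisfies $A(F|b)=o(N)$ for some stable mean field $b$, then*

$$
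\liminf_{N\to\infty}\mathrm{TV}(p_1,\mu_N)\ge\Delta(\theta).
$$

The free sampler has error at most $n_\ell\theta/2$, because $d\mu_N/d\gamma_N\ge1-\frac\theta2\sum_aM_a^2$. For $k=r+1$ and $\theta=\epsilon^{r+1}\le1$, the best error in this class is therefore $\Theta(\epsilon^{r+1})$. Tuning the retained couplings gains at most a constant factor over ignoring the missing operator.

**Theorem 2.** *Fix $m\ge2$, $r\ge1$, $k\ge2$, $\theta>0$ and $0<\eta<\Delta(\theta)$. Let $A_N^\star$ be the infimum of $A(F)$ over samplers of degree $2r+1$, regulators allowed, with $\mathrm{TV}(p_1,\mu_N)\le\eta$. As $N\to\infty$,*

$$
A_N^\star=\begin{cases}\Theta(1),& r\ge k,\\ \Theta(N),& r<k.\end{cases}
$$

The implied constants, and all constants $C$ below, may depend on any fixed data but not on $N$.

## 3 Shot noise in unpooled multipoles

Let $J$ generate rotations of the $(x_1,x_2)$-plane, and set $\partial_\phi=Jx\cdot\nabla$. We write $\partial_i$ for $\partial_\phi$ acting on $z_i$. A function has *charge* $j\geq0$ if $\partial_\phi^2f=-j^2f$.

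**Proposition 3.** *Consider samplers of degree $2r+1$ with $A(F|b)=o(N)$ for a stable mean field $b$. Let $Y$ be a polynomial of charge $\ell\ge r+2$ with $\pi_1(Y^2)=1$, and let $M=\sqrt N\langle Y\rangle$ at $s=1$. Then for every $\omega>0$,*

$$
\limsup_{N\to\infty}\ \sup_{t\in\mathbb R}\ \mathbb P(|M-t|\le\omega)\le\mathbb P(|Z|\le\omega).
$$

We construct a vector field that shifts $M$ but is invisible to every moment that the drift pools. Carrying it along the process gives an integration-by-parts formula in the spirit of Bismut [15], and the conclusion parallels Hájek's bound for regular estimators [16]. Such a shift changes the diffusion matrix. We pay for this with the Fisher information of the marginals, an idea used in Ref. [17].

### 3.1 What the drift can see

Let $e_j$ run over the monomial vector fields on $\mathbb R^m$ of degree at most $2r+1$. Let $\Phi_1,\dots,\Phi_n$ be a basis of the span of the polynomials with degree at most $2r+1$ and charge between $1$ and $r+1$.

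**Lemma 4.** *Every sampler of degree $2r+1$ has the form*

$$
F_i(z,s)=\sum_jc_j(z,s)\,e_j(z_i), \tag{3.1}
$$

*where the $c_j$ depend on $z$ smoothly, and only through the $\langle\Phi_a\rangle$ and averages of polynomials of charge zero.*

*Proof.* The first fundamental theorem for $O(m)$ [18] says that an equivariant polynomial vector is a combination of the input vectors, with coefficients polynomial in their inner products. After symmetrization, $F_i$ is thus a combination of terms

$$
\sum(z_{a_1}\!\cdot z_{b_1})\cdots(z_{a_q}\!\cdot z_{b_q})\,z_c,\qquad q\le r,
$$

summed over the indices other than $i$. By inclusion–exclusion the sums may be taken unrestricted.

Apart from factors $|z_j|^2$, a summed index $j$ occurs at most once in each inner product and once as $c$. In coordinates, its sum is therefore $N\langle|x|^{2d}x^\alpha\rangle$ with $|\alpha|\le r+1$. This contains only charges up to $r+1$. Regulators involve only charge zero. ∎

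The hypothesis on the action enters through three estimates. The first is $\mathbb E\int|u|^2ds=o(N)$ itself. The second is

$$
\langle f\rangle\to\pi_s(f)\quad\text{in probability, for each $s$ and bounded } f. \tag{3.2}
$$

Indeed, $\mathrm{KL}(p_s\|\pi_s^{\otimes N})=o(N)$, while a fixed deviation has probability $e^{-\Omega(N)}$ under $\pi_s^{\otimes N}$. The entropy inequality gives (3.2).

For the third we localize. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to one near zero, and set

$$
F^R=\vartheta(|z|^2/R)\,F,\qquad b^R=\vartheta(|x|^2/R)\,b.
$$

The drift $F^R$ still has the form (3.1). At fixed $N$, the probability of reaching the cutoff decays faster than any power of $R$, while the drifts grow polynomially. Hence as $R\to\infty$ the path law converges in total variation, and both $A(F^R|b)$ and $A(F^R|b^R)$ tend to $A(F|b)$. Choosing $R=R_N$ large enough, we may replace $F$ by $F^R$. All differentiations and integrations by parts below are then classical.

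Let $\rho_s$ be the density of $p_s$ relative to the product law driven by $b^R$, and let $u_i^R=F_i-b^R(z_i)$. Entropy dissipation gives

$$
\frac d{ds}\mathbb E\log\rho_s=-\mathbb E|\nabla\log\rho_s|^2+\mathbb E[u^R\!\cdot\nabla\log\rho_s]\le-\tfrac12\mathbb E|\nabla\log\rho_s|^2+\tfrac12\mathbb E|u^R|^2.
$$

The product law is invariant under rotations of each point, so $\partial_i\log\rho_s=\partial_i\log p_s$. Integrating in time yields

$$
\int_0^1\mathbb E\sum_i\frac{(\partial_i\log p_s)^2}{|z_i|^2}\,ds=o(N). \tag{3.3}
$$

### 3.2 An invisible shift

Fix $\delta>0$. For a smooth, compactly supported radial cutoff $0\le\vartheta_1\le1$, let $g_s$ solve

$$
(\partial_s+L_s)g_s=0,\qquad g_1=\ell^{-2}\vartheta_1\,\partial_\phi Y.
$$

Since $L_s$ commutes with rotations, $g_s$ has charge $\ell$, and $-\partial_\phi g_s$ solves the same equation with terminal value $\vartheta_1Y$. Both solutions are smooth in $x$ and bounded. Their gradients are bounded by the stability of $b$. The Itô isometry gives

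$$
\pi_0\big((\partial_\phi g_0)^2\big)+2\int_0^1\pi_s\big(|\nabla\partial_\phi g_s|^2\big)ds=\pi_1\big((\vartheta_1Y)^2\big)\le1.
$$

With a second radial cutoff, set $\psi_0=\vartheta_2g$ and $h=-\partial_\phi\psi_0$. All moments of $\pi_s$ are finite. Taking first $\vartheta_1$ and then $\vartheta_2$ wide enough therefore ensures

$$
\begin{gathered}
\sigma^2:=\pi_0(h_0^2)+2\int_0^1\pi_s(|\nabla h_s|^2)\,ds\le1+\delta,\qquad \pi_1(h_1Y)\ge1-\delta,\\
\int_0^1\pi_s\big(|x|^2\,|(\partial_s+L_s)\psi_0|^2\big)ds\le\delta^2.
\end{gathered} \tag{3.4}
$$

We now correct $\psi_0$ so that the pooled moments are conserved exactly. For $a\ge1$ put $\psi_a=\vartheta_1\partial_\phi\Phi_a$, and consider the Gram matrices

$$
\Gamma_{ab}=\langle\vartheta_1\,\partial_\phi\Phi_a\,\partial_\phi\Phi_b\rangle,\qquad\Gamma'_{jj'}=\langle\vartheta_1\,e_j\cdot e_{j'}\rangle.
$$

The polynomials $\partial_\phi\Phi_a$ are linearly independent, and so are the $e_j$. The $\pi_s$-averages of both matrices therefore exceed $3c\,\mathbb I$ for some $c>0$, uniformly in $s$. Let $\kappa_0\in[0,1]$ be a smooth function of $(\Gamma,\Gamma')$ that equals one when both exceed $2c\,\mathbb I$ and vanishes unless both exceed $c\,\mathbb I$. Define

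$$
\kappa_a=-\kappa_0\sum_b(\Gamma^{-1})_{ab}\langle\psi_0\,\partial_\phi\Phi_b\rangle\qquad(a\ge1),
$$

$$
\alpha_i=\sum_{a=0}^n\kappa_a\psi_a(z_i),\qquad V_s=\frac1{\sqrt N}\sum_i\alpha_i\,\partial_i .
$$

By construction $V_s\langle\Phi_b\rangle=0$. The field also annihilates averages of charge zero, so

$$
V_s\,c_j=0 \quad\text{for all } j. \tag{3.5}
$$

This identity is why no bound on the couplings is needed.

Each $\kappa_a$ equals $\hat\kappa_a(\langle f_s\rangle)$, where $\hat\kappa_a$ is smooth and independent of $N$, and $f_s$ is a finite list of compactly supported test functions. Different charges are orthogonal under $\pi_s$, so $\hat\kappa_a(\pi_sf_s)=\delta_{a0}$ for all $s$. Write $\mathcal L=\nabla^2+F\cdot\nabla$ and $\|\cdot\|^2=\int_0^1\mathbb E|\cdot|^2ds$. Then

$$
|\kappa_a|\le C,\qquad|\nabla_{z_i}\kappa_a|\le \frac CN,\qquad\kappa_a\xrightarrow{\ \mathbb P\ }\delta_{a0},\qquad\|(\partial_s+\mathcal L)\kappa_a\|\to0. \tag{3.6}
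$$

For the last statement, note that

$$
(\partial_s+\mathcal L)\kappa_a=\hat\kappa_a'\cdot\langle(\partial_s+L_s)f_s\rangle+O\big(N^{-1/2}|u|+N^{-1}\big).
$$

The first term is bounded, and by (3.2) it converges to $\frac d{ds}\hat\kappa_a(\pi_sf_s)=0$.

We also need the divergence,

$$
\operatorname{div}V_s=\sqrt N\sum_a\kappa_a\langle\partial_\phi\psi_a\rangle+\frac1{\sqrt N}\sum_a\hat\kappa_a'\cdot\langle\psi_a\,\partial_\phi f_s\rangle.
$$

Since $\pi_s(\partial_\phi\psi_a)=0$, Eqs. (3.2) and (3.6) give

$$
\big\|\nabla\big(\operatorname{div}V_s+\sqrt N\langle h_s\rangle\big)\big\|\to0,\qquad\mathbb E\big|\operatorname{div}V_0+\sqrt N\langle h_0\rangle\big|\to0. \tag{3.7}
$$

The second limit also uses that $\sqrt N\langle\partial_\phi\psi_a\rangle$ is bounded in $L^2$ at $s=0$, where the points are independent.

### 3.3 Integration by parts

Let $G:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $G'$ compactly supported. Set $G_s(z)=\mathbb E[G(M)\,|\,z(s)=z]$. Then $(\partial_s+\mathcal L)G_s=0$ and

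$$
G(M)=G_0+\sqrt2\int_0^1\nabla G_s\cdot dW,\qquad\|\nabla G_s\|\le1. \tag{3.8}
$$

Because $\partial_i$ commutes with the Laplacian,

$$
\frac d{ds}\mathbb E[V_sG_s]=\frac1{\sqrt N}\sum_i\mathbb E\Big[\big((\partial_s+\mathcal L)\alpha_i\big)\partial_iG_s+2\nabla\alpha_i\cdot\nabla\partial_iG_s-\alpha_i\,[\partial_i,F\cdot\nabla]G_s\Big].
$$

We write the three terms as $\mathbb E[\Xi_j\cdot\nabla G_s]$ and estimate them in turn.

**The transport term.** The $i$-th component of $\Xi_1$ is $N^{-1/2}\big((\partial_s+\mathcal L)\alpha_i\big)Jz_i$, where

$$
(\partial_s+\mathcal L)\alpha_i=\sum_a\Big[\kappa_a(\partial_s+L_s+u_i\cdot\nabla)\psi_a+\psi_a\,(\partial_s+\mathcal L)\kappa_a+2\nabla_{z_i}\kappa_a\cdot\nabla\psi_a\Big]
$$

and the $\psi_a$ are evaluated at $z_i$. They have compact support. By (3.2), (3.6) and $\|u\|=o(\sqrt N)$, only $(\partial_s+L_s)\psi_0$ survives in the limit. Thus (3.4) gives $\limsup\|\Xi_1\|\le\delta$.

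**The noise term.** Rotations are isometries, so

$$
\partial_i(\nabla\alpha_i\cdot\nabla G_s)=\nabla\partial_i\alpha_i\cdot\nabla G_s+\nabla\alpha_i\cdot\nabla\partial_iG_s.
$$

Integrating the left side by parts against $p_s$ gives

$$
\Xi_2=-2\nabla\operatorname{div}V_s-\frac2{\sqrt N}\sum_i(\partial_i\log p_s)\nabla\alpha_i.
$$

The Jacobian of $(\alpha_i)_i$ is a bounded block-diagonal matrix plus a matrix with entries $O(1/N)$. Its operator norm is therefore bounded. Its $i$-th row vanishes unless $z_i$ lies in a fixed ball. Hence (3.3) removes the last sum, and (3.7) gives

$$
\big\|\Xi_2-2\sqrt N\,\nabla\langle h_s\rangle\big\|\to0.
$$

**The drift term.** Write $b=\sum_jc_j^0(s)e_j$ and $\tilde e_j=\partial_\phi e_j-Je_j$. Equivariance of $b$ means $\sum_jc^0_j\tilde e_j=0$. Derivatives of the $c_j$ enter $\Xi_3$ only through $V_sc_j$, which vanishes by (3.5). What remains is

$$
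(\Xi_3)_i=-\frac{\alpha_i}{\sqrt N}\sum_j(c_j-c_j^0)\,\tilde e_j(z_i).
$$

This vanishes unless $\Gamma'\ge c\,\mathbb I$, and in that case $|u|^2\ge cN\sum_j(c_j-c_j^0)^2$. Therefore $\|\Xi_3\|\le C\|u\|/\sqrt N\to0$.

**The endpoints.** At $s=0$, rotation invariance of $\gamma$ gives $\mathbb E[V_0G_0]=-\mathbb E[G_0\operatorname{div}V_0]$. At $s=1$,

$$
V_1G(M)=G'(M)\sum_a\kappa_a\langle\psi_a\,\partial_\phi Y\rangle.
$$

The sum is bounded and tends in probability to $\pi_1(\psi_0\partial_\phi Y)=\pi_1(h_1Y)$.

Combining these estimates with (3.7), (3.8) and the Itô isometry, we obtain

$$
\begin{gathered}
\big|\pi_1(h_1Y)\,\mathbb E\,G'(M)-\mathbb E[G(M)H]\big|\le\delta+o(1),\\
H=\frac1{\sqrt N}\sum_i\Big(h_0(z_i(0))+\sqrt2\int_0^1\nabla h_s(z_i)\cdot dW_i\Big).
\end{gathered} \tag{3.9}
$$

The error is uniform over all translates of $G$.

### 3.4 The shot-noise bound

*Proof of Proposition 3.* The initial part of $H$ obeys the ordinary central limit theorem. The quadratic variation of its martingale part is bounded, and by (3.2) it converges to a constant. The exponential martingale then shows that $H$ converges in law to $\sigma Z$. Its second moments are bounded, so $\mathbb E(H-a)_+\to\mathbb E(\sigma Z-a)_+$ uniformly in $a$.

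Let $\mathcal N$ be the normal distribution function and $I=\mathcal N'\circ\mathcal N^{-1}$. Since $0\le G\le1$,

$$
\mathbb E[G(M)H]\le a\,\mathbb EG(M)+\mathbb E(H-a)_+,\qquad\inf_a\big[aq+\mathbb E(\sigma Z-a)_+\big]=\sigma I(q).
$$

Put $q(t)=\mathbb E\,G(M+t)$. Since $\delta$ in (3.4) and (3.9) is arbitrary,

$$
q'(t)\le I(q(t))+o(1)\quad\text{uniformly in }t.
$$

Choose $G$ to rise from zero to one on $[0,\delta']$. Then $\mathbb P(|M-t|\le\omega)$ is at most the increment $x$ of $q$ over an interval of length $2\omega+\delta'$. The function $I$ is unimodal and symmetric about $1/2$, so

$$
\int_{(1-x)/2}^{(1+x)/2}\frac{dq}{I(q)+o(1)}\le2\omega+\delta'.
$$

Any limit point of $x$ therefore satisfies $2\mathcal N^{-1}\big(\frac{1+x}2\big)\le2\omega+\delta'$. Letting $\delta'\to0$ finishes the proof. ∎

*Proof of Theorem 1.* Under $\mu_N$, averages of bounded functions converge to their values under $\gamma$, since $d\mu_N/d\gamma_N$ is uniformly bounded. If $\pi_1\ne\gamma$, then (3.2) gives $\mathrm{TV}(p_1,\mu_N)\to1$.

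If $\pi_1=\gamma$, apply Proposition 3 to $Y\propto\operatorname{Re}(x_1+ix_2)^\ell$. Under $\mu_N$ the event $|M|\le\omega$ has limiting probability $\mathbb P(|Z|\le\omega\sqrt{1+\theta})$. Maximizing the difference over $\omega$ gives $\Delta(\theta)$. ∎

The argument applies along any subsequence of $N$. With $b=-x$ it proves the lower bound $\Omega(N)$ in Theorem 2.

## 4 Missing operators from stirring and feedback

A cubic drift can measure and damp the quadrupole. To reach higher multipoles, we stir the cloud with a flow that preserves $\gamma_N$ and mixes the multipoles among each other. Alternating feedback with mixing is the principle of stochastic cooling [19]. We realize it through the standard use of Lie brackets in control theory [3], with estimates that are uniform in $N$.

### 4.1 Collective variables and elementary fields

Introduce the orthogonal coordinates $v=\sqrt N\,\bar z$ and $y_i=z_i-\bar z$, where $\bar z=\langle x\rangle$. Let $\mathcal H_d$ be the span of the Hermite polynomials of degree $d$, and let $\mathcal H=\bigoplus_{d\ge2}\mathcal H_d$, with the inner product of $L^2(\gamma)$. We write $\langle f\rangle_y$ for the average over the $y_i$ and set

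$$
\xi(f)=\sqrt N\langle f\rangle_y\qquad(f\in\mathcal H).
$$

Since $\sum_iy_i=0$, every polynomial $f$ with projection $\hat f$ onto $\mathcal H$ satisfies

$$
\langle f\rangle_y=\gamma(f)+N^{-1/2}\xi(\hat f). \tag{4.1}
$$

For $f\in\mathcal H$ we have $\gamma(\nabla f)=0$. A Taylor expansion in $\bar z$ then shows that $\xi(f)-\sqrt N\langle f\rangle\to0$ in every $L^q(\gamma_N)$, $q<\infty$. Hence under $\gamma_N$ the pair $(v,\xi)$ converges, with all moments, to $(v,X)$. Here $X$ is a standard Gaussian field on $\mathcal H$, independent of the standard Gaussian vector $v$.

The stirring field is

$$
\beta_v(x)=(|x|^2-m+1)\,v-(v\cdot x)\,x.
$$

It satisfies $\gamma(\beta_v)=0$ and $\operatorname{div}\beta_v=x\cdot\beta_v=-(m-1)\,v\cdot x$. Thus $\beta_v\cdot\nabla$ is antisymmetric on polynomials in $L^2(\gamma)$. Let $B_v$ be its compression to $\mathcal H$. By parity and antisymmetry, $B_v$ maps $\mathcal H_d$ into $\mathcal H_{d-1}\oplus\mathcal H_{d+1}$.

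Let $w_a\propto(|x|^2-m-2)x_a$ be normalized elements of $\mathcal H_3$, and let $Q_1$ project onto their span. For $j\ge2$, let $Q_j$ project onto $\mathcal Y_j$. We use the following equivariant fields, all of degree at most three in $z$. The sum in $u_1$ runs over an orthonormal basis of $\mathcal Y_2$.

| Field on $\mathbb R^{Nm}$ | Limit as $N\to\infty$ |
|---|---|
| $(u_0)_i=\bar z$ | $\dot v=v$ |
| $u_1=\frac12\sum_Y\xi(Y)\nabla\xi(Y)$ | $\dot X=Q_2X$ |
| $u_2=\frac13\sum_av_a\nabla\xi(w_a)$ | $\dot X=\sum_av_aw_a$ |
| $u_3=\sum_a\xi(w_a)\nabla v_a$ | $\dot v_a=X(w_a)$ |
| $(u_4)_i=\beta_v(y_i)-\langle\beta_v\rangle_y$ | $\dot X=-B_vX$ |

In the operator basis of Ref. [2], the field $u_4$ has couplings of order $\sqrt N$. The others have couplings of order one.

To make the limits precise, let $\mathcal C$ be the space of smooth functions of $v$ and finitely many $X(f)$ whose derivatives all have polynomial growth. At finite $N$ we substitute $\xi$ for $X$. A field $u$ acts on densities relative to $\gamma_N$ by

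$$
u^*\rho=-u\cdot\nabla\rho+(z\cdot u-\operatorname{div}u)\rho.
$$

The limiting fields act in the same way relative to the law of $(v,X)$. The free generator is $\mathcal L_0=\nabla^2-z\cdot\nabla$. We fix a regulator $\chi=\chi(\langle|x|^{2\ell}\rangle)$.

**Lemma 5.** *Apply a fixed word in $\mathcal L_0$, $u_0^*$ and $(\chi u_1)^*,\dots,(\chi u_4)^*$ to $\rho\in\mathcal C$. The result is bounded in $L^1(\gamma_N)$, uniformly in $N$. If the word does not contain $\mathcal L_0$, the result differs by $o(1)$ in $L^1(\gamma_N)$ from the element of $\mathcal C$ obtained with the limiting fields.*

*Proof.* For $f\in\mathcal H_d$ and $f'\in\mathcal H$, direct differentiation and (4.1) give

$$
\begin{aligned}
\nabla\xi(f)\cdot\nabla\xi(f')&=\langle\nabla f\cdot\nabla f'\rangle_y-\langle\nabla f\rangle_y\cdot\langle\nabla f'\rangle_y=d\,\gamma(ff')+\dots,\\
\mathcal L_0\,\xi(f)&=-d\,\xi(f)-N^{-1/2}\langle\nabla^2f\rangle_y,\\
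u_4\cdot\nabla\xi(f)&=\sqrt N\big(\langle\beta_v\cdot\nabla f\rangle_y-\langle\beta_v\rangle_y\cdot\langle\nabla f\rangle_y\big)=\xi(B_vf)+\dots
\end{aligned}
$$

The dots denote positive powers of $N^{-1/2}$ times polynomials in $(v,\xi)$. We also have $\nabla v_a\cdot\nabla\xi(f)=0$ and $\mathcal L_0v=-v$. The field $u_4$ fixes $v$ and preserves $\gamma_N$ exactly, because

$$
z\cdot u_4=\sum_iy_i\cdot\beta_v(y_i)=0,\qquad\operatorname{div}u_4=\Big(1-\frac1N\Big)\sum_i(\operatorname{div}\beta_v)(y_i)=0. \tag{4.2}
$$

The other fields are sums of terms $a\nabla a'$, with $a,a'$ among the $v_b$ and $\xi(f)$. For these, $(a\nabla a')^*1=-a\,\mathcal L_0a'-\nabla a\cdot\nabla a'$.

Without regulators, every word applied to $\rho$ is therefore a polynomial in $N^{-1/2}$ with coefficients in $\mathcal C$, and its constant term is the claimed limit. The regulators change the result only where $\langle|x|^{2\ell}\rangle$ deviates from its mean by a fixed amount. This event has probability $O(N^{-q})$ for every $q$, and the change is polynomially bounded in $N$ and $|z|$. ∎

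### 4.2 Programs that do not depend on the point number

A *program* is a finite sequence of pulses. During each pulse the drift is $-z+\lambda u_0$ or $-z+\lambda\chi u_j$. The constants $\lambda$ and the durations do not depend on $N$. A program acts on relative densities by a contraction $U_N$ of $L^1(\gamma_N)$. For $\rho,\rho'\in\mathcal C$ define

$$
\mathsf d(\rho,\rho')=\sup_{\tau>0}\ \inf_{\text{duration}\le\tau}\ \limsup_{N\to\infty}\|U_N\rho-\rho'\|_{L^1(\gamma_N)}.
$$

Concatenation gives the triangle inequality. The empty program gives $\mathsf d(\rho,\rho')\le\mathbb E|\rho-\rho'|$, with the expectation over $(v,X)$. Hence $\mathsf d$ extends continuously to all integrable functions of $(v,X)$.

Below, a *finite* operator on $\mathcal H$ is an operator on a finite-dimensional subspace, extended by zero on its orthogonal complement. Let $\mathfrak u$ be the set of finite operators $K$ such that

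$$
\mathsf d\big(\rho,(e^{tK})_\#\rho\big)=0
$$

for all $t\in\mathbb R$ and all integrable $\rho$ that do not depend on $v$. Here $\#$ denotes the pushforward of relative densities. Let $\mathfrak g$ be the Lie algebra of $v$-dependent operators generated by $B_v$, $Q_1$ and $Q_2$.

**Lemma 6.** *The set $\mathfrak u$ is a Lie algebra. It contains the Gaussian average $\mathbb E_vK_v$ of every $K_v\in\mathfrak g$ that is finite on a subspace independent of $v$.*

*Proof.* For a finite-dimensional subspace $E\subset\mathcal H$, consider the $g\in GL(E)$ with $\mathsf d(\rho,g^{\pm1}_\#\rho)=0$ for all $v$-independent $\rho$. They form a subgroup, which is closed because the pushforward is strongly continuous on $L^1$. Its Lie algebra is $\mathfrak u\cap\mathfrak{gl}(E)$. This proves the first claim. The second takes three steps.

*Brackets.* A pulse of duration $\tau$ with $\lambda=h/\tau$ acts as $\exp(hu^*+\tau\mathcal L_0)$, where $u$ is $u_0$ or $\chi u_j$. Apply a fixed product of pulses to $\rho\in\mathcal C$ and expand to order $n$. By contractivity and Lemma 5, the Taylor remainder is $O((\max|h|+\tau)^{n+1})$, uniformly in $N$. We send first $N\to\infty$ and then $\tau\to0$.

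A nested group commutator with $|h|\propto t^{1/n}$ produces $t$ times any given multiple of a Lie monomial of length $n$, with error $o(t)$. Concatenation produces sums. The bracket of the limits of $u_2$ and $u_3$ is, up to sign, the field $\dot X=Q_1X$, $\dot v=-v$. Adding $u_0$ isolates $Q_1$, so all of $\mathfrak g$ is generated. Writing $\mathcal A_K$ for the action of $\dot X=KX$ on relative densities, we conclude that

$$
\mathsf d(\rho,\rho+t\mathcal A_{K_v}\rho)=o(t)\qquad(\rho\in\mathcal C). \tag{4.3}
$$

*Resampling $v$.* Pulses of $u_0$ leave the $y_i$ in free evolution. For a time $\tau/2$, contract $v$ at a large rate $\lambda$. For another $\tau/2$, choose the rate that restores unit variance. The net transition is $v\mapsto\varrho v+\sqrt{1-\varrho^2}\,v'$, with $v'$ an independent standard Gaussian vector and $\varrho^2\le\lambda e^{-\lambda\tau}$.

On $L^2$ this transition differs from $\mathbb E_v$ by at most $\varrho$. The free evolution changes $\mathbb E_v\rho$ by $O(\tau)$, by Lemma 5. Hence $\mathsf d(\rho,\mathbb E_v\rho)=0$. For $v$-independent $\rho\in\mathcal C$, Eq. (4.3) therefore holds with $K=\mathbb E_vK_v$ in place of $K_v$.

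*Integration.* Let $\rho$ be a smooth, compactly supported function of finitely many coordinates of $X$, including those on which $K$ acts. Then $\rho_t=(e^{tK})_\#\rho$ is of the same type, and $\partial_t\rho_t=\mathcal A_K\rho_t$ in $L^1$. By the previous step, the continuous function $t\mapsto\mathsf d(\rho,\rho_t)$ has nonpositive upper right derivative everywhere. It therefore vanishes for $t\ge0$. The same holds for $-K$, and such $\rho$ are dense. ∎

### 4.3 Climbing the multipole ladder

Under $O(m)$, the space $\mathcal H$ splits into *modes* $(j,d)$ of spin $j$ and Hermite degree $d\in\{j,j+2,\dots\}$, $d\geq2$. The leading forms of a mode are $|x|^{d-j}\mathcal Y_j$. By Schur's lemma, an equivariant operator consists of one real matrix in the index $d$ for each spin.

The mode $(0,2)$ is annihilated by $B_v$, so by antisymmetry it is orthogonal to its range. It plays no role and we omit it. The lowest remaining modes are $(0,4)$, $(1,3)$ and $(j,j)$ for $j\ge2$. Their projections are $Q_0$, $Q_1$ and $Q_j$, where $Q_0$ is defined by this statement.

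**Lemma 7.** *Every $Q_j$ belongs to $\mathfrak u$.*

*Proof.* A Lie algebra that contains $K$ and an orthogonal projection $Q$ also contains the blocks $Q^\perp KQ$ and $QKQ^\perp$. Indeed, their difference is $[K,Q]$ and their sum is $[[K,Q],Q]$.

Let $Q$ be $Q_1$ or $Q_2$, with mode $(j_Q,d_Q)$. Since $QB_vQ=0$, the algebra $\mathfrak g$ contains $Q^\perp B_vQ^\perp$. It then contains

$$
R_a=(Q^\perp B_v)^aQ\qquad(a\ge0),
$$

because $R_{a+1}=[Q^\perp B_vQ^\perp,R_a]$ for $a\ge1$. It also contains their transposes, as its generators are symmetric or antisymmetric. By Schur's lemma, $\mathbb E_v[R_b^\top R_a]$ is a multiple of $Q$. Applying Lemma 6 to $[R_a,R_b^\top]$ and to $Q$ gives

$$
K_{ab}:=\mathbb E_v[R_aR_b^\top]\in\mathfrak u.
$$

The rows of $K_{ab}$ have degree at most $d_Q+a$, and its columns have degree at most $d_Q+b$.

*The extreme entries do not vanish.* Suppose that $a$ and $b$ are at least $|j-j_Q|$ and have the parity of $j-j_Q$. We claim that the entry of $K_{ab}$ from $(j,d_Q+b)$ to $(j,d_Q+a)$ is nonzero.

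The leading part $|x|^2v-(v\cdot x)x$ of $\beta_v$ is tangent to spheres. On leading forms restricted to the unit sphere, the degree-raising part of $B_v$ therefore acts as $D=(v-(v\cdot x)x)\cdot\nabla$. Let $P_j$ project onto spherical harmonics of degree $j$. The entry is a positive multiple of

$$
\mathbb E_v\operatorname{tr}\big[(P_jD^aP_{j_Q})(P_jD^bP_{j_Q})^\top\big]. \tag{4.4}
$$

Split multiplication by $v\cdot x$ into the parts $S_\pm$ that raise and lower the spherical degree. For $Y\in\mathcal Y_n$ with $n\ge1$, we have $S_-Y=(v\cdot\nabla Y)/(m+2n-2)$. This gives

$$
DY=-n\,S_+Y+(m+n-2)\,S_-Y.
$$

Use the orthonormal basis of Gegenbauer polynomials in $v\cdot x/|v|$, with positive leading coefficients, times harmonics on $v^\perp$. By the three-term recurrence, $S_\pm$ have nonnegative entries in this basis. The entries are positive between consecutive zonal harmonics.

Every path from $j_Q$ to $j$ in $a$ steps has $(a+j-j_Q)/2$ raising steps. All contributions to $P_jD^aP_{j_Q}$ therefore have the same sign, which does not depend on $v$. The zonal path that first rises and then falls contributes a nonzero amount, because $j_Q\ge1$ and $m\ge2$. The same holds for $b$. No cancellation can occur in (4.4), and the claim follows.

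*The lowest mode generates its spin sector.* Suppose that $Q_j\in\mathfrak u$. Choose $(Q,b)=(Q_2,j-2)$ if $j\ge2$, and $(Q,b)=(Q_1,1-j)$ otherwise. Then $(j,d_Q+b)$ is the lowest mode of spin $j$.

For $n\ge1$, the operator $Q_j^\perp K_{b+2n,b}Q_j\in\mathfrak u$ maps this mode into the next $n$ modes, with a nonzero coefficient on the last. By induction on $n$, all matrix units leaving the lowest mode lie in $\mathfrak u$. Their transposes follow in the same way from $K_{b,b+2n}$. Commutators then give every finite matrix in spin $j$.

*Induction on the spin.* We have $Q_1,Q_2\in\mathfrak u$. For $Q=Q_1$, the operator $K_{11}$ involves only spins $0$ and $2$, and its spin-zero part is a nonzero multiple of $Q_0$. Subtracting its spin-two part gives $Q_0\in\mathfrak u$.

For $j\ge3$ and $Q=Q_2$, the operator $K_{j-2,j-2}$ involves only degrees up to $j$. It is a nonzero multiple of $Q_j$ plus terms of lower spin, which are already in $\mathfrak u$. ∎

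#### Example: the planar octupole

For $m=2$, write $\zeta=x_1+ix_2$ and $\nu=v_1+iv_2$. Then

$$
B_v\zeta^2=-\bar\nu\,\zeta^3+\nu\,(|\zeta|^2-4)\,\zeta.
$$

One stirring step moves the quadrupole into the octupole and the mode $w$. Stirring, damping the quadrupole and stirring back therefore acts on both. The effect on $w$ is undone with $Q_1$, and the direct effect on the quadrupole with $Q_2$. This leaves $Q_3$, the action of the quintic operator that the cubic drift lacks.

### 4.4 The action of a program

*Proof of Theorem 2.* Choose $t$ with $e^{2t}=1/(1+\theta)$. Then

$$
(e^{tQ_\ell})_\#1=(1+\theta)^{n_\ell/2}\exp\Big(-\frac\theta2\sum_aX(Y_a)^2\Big).
$$

Since $\xi(Y_a)-M_a\to0$ in probability, this bounded function differs from $d\mu_N/d\gamma_N$ by $o(1)$ in $L^1(\gamma_N)$. By Lemma 7, one cubic program of duration at most one achieves $\mathrm{TV}(p_1,\mu_N)\le\eta$ for all large $N$. We run it at the end of $[0,1]$ and use the free drift before.

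If $r\ge k$, we instead use the field $\ell^{-1}\sum_a\xi(Y_a)\nabla\xi(Y_a)$, which has degree $2k+1$ and limit $\dot X=Q_\ell X$. The proofs of Lemmas 5 and 6 apply to it unchanged and give a program without $u_4$.

It remains to bound the action of a fixed program. Let $\Omega_N$ be the support of the regulator, and put

$$
\Psi=|v|^2+\mathbf 1_{\Omega_N}\sum_f\xi(f)^2,
$$

where $f$ runs over the $w_a$ and the bases of $\mathcal Y_2$ and $\mathcal Y_\ell$. On $\Omega_N$ all pooled moments up to order $2\ell$ are bounded. Hence the force $u=F+z$ satisfies

$$
|u|^2\le CN|v|^2\ \text{ during pulses of }u_4,\qquad|u|^2\le C\Psi\ \text{ otherwise}. \tag{4.5}
$$

We show that $\mathbb E\Psi\le C$ at all times.

On $\Omega_N$ we have $\langle f^2\rangle\le C$ and $|\xi(f)-\sqrt N\langle f\rangle|\le C|v|$. The elementary inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives the self-normalized bound [20]

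$$
\mathbb E_{\gamma_N}\exp\Big(t\sqrt N\langle f\rangle-\frac{t^2}2\langle f^2\rangle\Big)\le e^{t^2/2}\qquad(t\in\mathbb R).
$$

Thus $\sqrt N\langle f\rangle$ has Gaussian tails on $\Omega_N$, and $\mathbb E_{\gamma_N}e^{c\Psi}\le C$ for some $c>0$. With $\mathcal E(s)=\mathrm{KL}(p_s\|\gamma_N)$, the entropy inequality gives $\mathbb E\Psi\le C(1+\mathcal E)$.

Entropy dissipation gives both

$$
\mathcal E'\le\tfrac14\mathbb E|u|^2\qquad\text{and}\qquad\mathcal E'\le\mathbb E[z\cdot u-\operatorname{div}u].
$$

We use the second bound during pulses of $u_4$ and the first otherwise. By (4.2), the integrand of the second is $-\lambda\,u_4\cdot\nabla\chi$. With $T=\langle xx^\top\rangle_y$, we have $y_i\cdot(u_4)_i=y_i\cdot(T-\operatorname{tr}T)v$. On $\Omega_N$ this implies $|z_i\cdot(u_4)_i|\le C|v|(1+|z_i|^2)$, and hence $|u_4\cdot\nabla\chi|\le C|v|$.

In every pulse we therefore have $\mathcal E'\le C(1+\mathcal E)$. Grönwall's inequality bounds $\mathcal E$ and $\mathbb E\Psi$ uniformly in $N$. By (4.5), the action is $O(N)$ with stirring and $O(1)$ without it.

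The lower bound $\Omega(N)$ for $r<k$ was proved in Section 3. For the lower bound $\Omega(1)$, any admissible sampler has $\mathrm{TV}(p_1,\gamma_N)\ge\Delta(\theta)-\eta-o(1)$. Pinsker's inequality then bounds $A(F)\ge\mathrm{KL}(p_1\|\gamma_N)$ away from zero. ∎

The bound on $\mathcal E$ also shows that, at each time, the regulator equals one with probability tending to one. The extensive action is spent entirely on stirring, while the marginals stay within bounded relative entropy of the prior.

## 5 Outlook

For the targets (2.3), the power counting of Ref. [2] remains sharp without its assumption of order-one coefficients, provided the sampler has a stable deterministic mean field. Beating it requires a force of order one per point that no such mean field describes. Once that cost is accepted, the cubic operators reach these targets at every degree.

Several questions remain open. Our lower bound forbids the suppression of a multipole but not its enhancement, so attractive operators may be cheaper. It also uses the noise through (3.3), and does not cover deterministic flows. The construction gives no useful dependence on the accuracy $\eta$, and we have not shown that its regulator can be removed at the same expected action.

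For model building, Proposition 3 offers a direct test. If the data have a multipole of order $\ell$ that is narrower than its shot noise at large $N$, a polynomial drift with a stable mean field needs degree at least $2\ell-1$. This can be checked before any coupling is fitted.
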